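\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Kernel absolute summability can be exponentially\\
more expensive than RKHS stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-based system identification models unknown impulse responses as
elements of stable Reproducing Kernel Hilbert Spaces (RKHSs). Bisiacco and
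Pillonetto showed that the kernel of such a space need not be absolutely
summable. Every stable RKHS is nevertheless contained in one with an
absolutely summable kernel, so their result leaves open whether anything is
lost by using only these. This paper determines the loss. Suppose that the
unit ball of a stable RKHS can be identified with $\ell_1$ error $\eps$ from
$O(\eps^{-p})$ output samples. If $p<4$, the kernel is necessarily absolutely
summable. If $p>4$, the space is contained in an absolutely summable one that
needs at most $\exp(\eps^{4-p+o(1)})$ samples, and a counterexample shows that
the exponent is optimal. A second counterexample concerns white inputs and $N$
noisy outputs. Up to logarithms, its minimax risk is $1/N$, while every
absolutely summable RKHS containing it has risk $1/\sqrt N$, the slowest rate
that a stable RKHS can have.
\end{abstract}

\section{Introduction}

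Regularized linear system identification replaces the selection of a model
order with the selection of a kernel \cite{SS2010,Survey}. The kernel induces
a Reproducing Kernel Hilbert Space (RKHS) of candidate impulse responses. It
is called stable when all of them describe BIBO stable systems.

The exact stability condition involves all bounded sequences
\cite{Carmeli,Dinuzzo}, so it is usually replaced by the simpler requirement
that the kernel be absolutely summable. Bisiacco and Pillonetto \cite{BP19}
proved that this requirement is strictly stronger. Later work extended their
counterexample to continuous time \cite{BP23} and placed stable kernels
strictly between the absolutely summable and the finite-trace ones
\cite{BP20}. It also compared RKHS stability with the stability of random
impulse responses \cite{KS,PB26}.

These results establish inclusions between classes of kernels. They do not say
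whether the gap found in \cite{BP19} matters for identification, and there is
a reason to suspect that it does not. By a theorem of Grothendieck, every
stable RKHS is contained in an RKHS whose kernel is diagonal and summable. The
assumption that a system lies in a stable RKHS can thus always be relaxed to
an assumption with an absolutely summable kernel. The question is how many
more data the best such relaxation needs.

This paper gives the answer. Consider the spaces that can be identified with
$\ell_1$ error $\eps$ from $O(\eps^{-p})$ output samples. For $p<4$, stability
and absolute summability are equivalent. For $p\ge4$, the best relaxation may
need more than polynomially many samples. For $p>4$, the worst-case number is
\[
\exp\big(\eps^{\,4-p+o(1)}\big).
\]
The upper bound rests on a matrix theorem. For every $k$, a stable kernel of
rank $m$ and unit $\ell_\infty\to\ell_1$ norm is dominated by a kernel of rank
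at most $(m+1)^{2k}$, whose $\ell_\infty\to\ell_1$ norm is at most $6$ and
whose entries have absolute sum $O(1+\sqrt{m/k})$.

Measuring identification complexity through widths is classical
\cite{TWW,ZLW}. The closest precedent for our lower bound is in Banach space
theory: Figiel, Johnson and Schechtman \cite{FJS} proved that well-bounded
factorizations through $L_1$ of natural Euclidean embeddings involve
exponential dimension. Their results concern factorizations rather than
domination of kernels, and are not used here. The ideas borrowed for the
proofs are credited where they appear.

Section \ref{Sec2} formulates the problem and Section \ref{Sec3} reduces it to
finite-rank kernels. Section \ref{Sec4} finds the range where absolute
summability is necessary. Sections \ref{Sec5} and \ref{Sec6} introduce the
matrices behind the upper and the lower bound. They are combined in Section
\ref{Sec7}, which contains the main result, Theorem \ref{Main}. Section
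\ref{Sec8} treats white inputs and noisy outputs.

\section{Problem statement}\label{Sec2}

A kernel $K$ is a real symmetric positive semidefinite matrix indexed by
$\mathbb N=\{1,2,\dots\}$. Its RKHS is $\cH_K$, with unit ball $\cB_K$. The
kernel is \emph{stable} if $\cH_K\subset\ell_1$. We write $K\preceq L$ if
$L-K$ is a kernel, and $|\cdot|$ for the Euclidean norm of finite-dimensional
vectors and tensors. The following facts are standard \cite{Aronszajn}.
\begin{itemize}
\item One has $K\preceq L$ if and only if $\cB_K\subset\cB_L$. One has
$\cH_K\subset\cH_L$ if and only if $K\preceq cL$ for some $c>0$.
\item A closed subspace $E\subset\cH_K$ has a kernel $K[E]$ of rank $\dim E$,
and $K=K[E]+K[E^\perp]$.
\item The vectors $Ku$, with $u$ finitely supported, are dense in $\cH_K$.
They satisfy $\langle g,Ku\rangle_{\cH_K}=u^\top g$ and
$\|Ku\|_{\cH_K}^2=u^\top Ku$.
\end{itemize}
In quadratic forms, $u$ is always finitely supported. The two norms compared
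in \cite{BP19} can be written as
\begin{equation}\label{Norms}
\|K\|_1=\sum_{i,j}|K_{ij}|,\qquad
\|K\|_{\infty,1}=\sup_{\|u\|_\infty\le1}u^\top Ku
=\sup_{g\in\cB_K}\|g\|_1^2 .
\end{equation}
By the closed graph theorem, $K$ is stable if and only if
$\|K\|_{\infty,1}<\infty$. This norm is monotone with respect to $\preceq$.
Averaging $u^\top Ku$ over random signs gives the first inequality in
\begin{equation}\label{Trace}
\tr K\le\|K\|_{\infty,1}\le\|K\|_1 .
\end{equation}
The next result is known as the little Grothendieck theorem.

\begin{theorem}[{see \cite[Section 5]{Pisier}}]\label{Groth}
If $K$ is stable, there are $d_i\ge0$ such that
$K\preceq\diag(d_1,d_2,\dots)$ and $\sum_i d_i\le\frac\pi2\|K\|_{\infty,1}$.
\end{theorem}

It is usually stated for finite matrices. The version above follows by
applying it to the leading submatrices of $K$, extracting a pointwise
convergent subsequence of the diagonals, and using Fatou's lemma.

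We call a kernel $L$ a \emph{summable envelope} of $K$ if
\[
\|L\|_1<\infty\qquad\mbox{and}\qquad\cH_K\subset\cH_L .
\]
By Theorem \ref{Groth}, every stable kernel has one.

An experiment of size $N$ consists of $u^{(1)},\dots,u^{(N)}\in\ell_\infty$.
For an impulse response $g$, it returns
\[
y_t=\sum_{i\ge1}u^{(t)}_ig_i,\qquad t=1,\dots,N .
\]
Thus $y_t$ is the output sample produced by the past input $u^{(t)}$. An
estimator is any map $\hat g:\R^N\to\ell_1$. The \emph{sample complexity}
$N_K(\eps)$ of a stable kernel is the least $N\ge0$ for which some experiment
and some estimator satisfy
\begin{equation}\label{Error}
\sup_{g\in\cB_K}\|g-\hat g(y)\|_1<\eps .
\end{equation}
The error in (\ref{Error}) is the peak-to-peak gain of the error system. Note
that $N_K$ counts samples, not the duration of the experiment.

The function $N_K$ is non-increasing, and $N_{cK}(\sqrt c\,\eps)=N_K(\eps)$.
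It is also finite. Indeed, Theorem \ref{Groth} gives
$\sum_{i>n}|g_i|\le(\sum_{i>n}d_i)^{1/2}$ on $\cB_K$, so it suffices to
measure the first $n$ coefficients for $n$ large.

Our problem is to determine how much larger than $N_K$ the sample complexity
of a summable envelope of $K$ has to be.

\section{Problem reduction to finite-rank kernels}\label{Sec3}

A \emph{splitting} of $K$ is a decomposition $K=K'+K''$ into two kernels. The
first lemma is a standard principle of optimal recovery \cite{TWW}, written in
terms of splittings.

\begin{lemma}\label{Split}
For a stable kernel $K$, the number $N_K(\eps)$ is the least rank of $K'$ over
all splittings with $\|K''\|_{\infty,1}<\eps^2$. The minimum is attained with
$K'=K[E]$ for some subspace $E$.
\end{lemma}

\begin{proof}
Take an experiment of size $N$ and an estimator satisfying (\ref{Error}). The
maps $g\mapsto y_t$ are continuous on $\cH_K$. Let $E$ be the span of their
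representers. If $g\in\cB_K\cap E^\perp$, both $g$ and $-g$ give zero data, so
one of them is estimated with error at least $\|g\|_1$. By (\ref{Norms}),
$\|K[E^\perp]\|_{\infty,1}<\eps^2$, while $\rank K[E]\le N$.

Conversely, take a splitting with $\rank K'=N$ and
$\|K''\|_{\infty,1}<\eps^2$. Let $E=\cH_{K'}$, an $N$-dimensional subspace of
$\cH_K$. For $g\in\cB_K\cap E^\perp$, the relation $K'u\in E$ gives
\[
u^\top g=\langle g,K''u\rangle_{\cH_K}\le\|K''u\|_{\cH_K}
\le\|K''u\|_{\cH_{K''}}=(u^\top K''u)^{1/2}.
\]
Hence $\|g\|_1^2\le\|K''\|_{\infty,1}$. Approximate a basis of $E$ by vectors
$Ku^{(1)},\dots,Ku^{(N)}$, and let $F$ be their span. The orthogonal
projection $\Pi_F$ can be made arbitrarily close to $\Pi_E$ in operator norm.
The data determine $\Pi_Fg$, and for all $g\in\cB_K$
\[
\|g-\Pi_Fg\|_1\le\|K''\|_{\infty,1}^{1/2}
+\|K\|_{\infty,1}^{1/2}\,\|\Pi_E-\Pi_F\| .
\]
The right-hand side is less than $\eps$ for a good enough approximation.
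\end{proof}

\begin{lemma}\label{Layers}
Let $K$ be stable. Put $m_h=\max\{1,N_K(2^{-h})\}$ and
$A=4\max\{1,\|K\|_{\infty,1}\}$. Then $K=\sum_{h\ge1}K^{(h)}$ entrywise, for
kernels satisfying
\[
\rank K^{(h)}\le m_h,\qquad\|K^{(h)}\|_{\infty,1}\le A\,4^{-h}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{Split}, there are subspaces $E_h$ with $\dim E_h\le m_h$ and
$\|K[E_h^\perp]\|_{\infty,1}<4^{-h}$. Set $F_0=\{0\}$, $F_h=E_1+\dots+E_h$ and
$K^{(h)}=K[F_h\cap F_{h-1}^\perp]$. The rank of $K^{(h)}$ is
$\dim F_h-\dim F_{h-1}\le m_h$. The norm bound follows from $K^{(1)}\preceq K$
and from $K^{(h)}\preceq K[E_{h-1}^\perp]$ for $h\ge2$. The remainder after
$h$ terms is $K[F_h^\perp]\preceq K[E_h^\perp]$. Its trace, and hence each of
its entries, tends to zero by (\ref{Trace}).
\end{proof}

\section{When absolute summability is necessary}\label{Sec4}

A kernel of rank at most $m$ can be written as $K_{ij}=t_i^\top t_j$, with
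$t_i\in\R^m$. The following estimate is classical.

\begin{lemma}\label{RankBound}
For such a kernel,
\[
\sum_i|t_i|\le\sqrt{\frac{\pi m}2}\,\|K\|_{\infty,1}^{1/2},\qquad
\|K\|_1\le\sqrt{\frac{\pi m}2}\,\|K\|_{\infty,1}.
\]
\end{lemma}

\begin{proof}
For $a\in\R^m$ one has
\begin{equation}\label{CS}
\sum_iu_i\,a^\top t_i\le|a|\,(u^\top Ku)^{1/2},
\end{equation}
so that $\sum_i|a^\top t_i|\le|a|\,\|K\|_{\infty,1}^{1/2}$. Averaging over a
standard Gaussian $a$ gives the first bound. Taking $a=t_j$ and summing over
$j$ then gives the second.
\end{proof}

For $n$ a power of two, let $H_n$ be the Sylvester--Hadamard matrix. It is
symmetric, has entries $\pm1$, and satisfies $H_n^2=nI_n$.

\begin{theorem}\label{Threshold}
Let $\nu_1\le\nu_2\le\dots$ be positive integers. All the stable kernels with
$N_K(2^{-h})=O(\nu_h)$ are absolutely summable if and only if
\[
\sum_{h\ge1}4^{-h}\sqrt{\nu_h}<\infty .
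\]
\end{theorem}

\begin{proof}
Lemmas \ref{Layers} and \ref{RankBound} give
$\|K\|_1\le A\sqrt{\pi/2}\,\sum_h4^{-h}\sqrt{m_h}$, which proves sufficiency.

Now let the series diverge. Let $n_h$ be the power of two with
$\nu_h<n_h\le2\nu_h$. For each value taken by $n_h$, retain only the first
index $h$ at which it occurs. The terms $4^{-h}\sqrt{n_h}$ with a common value
of $n_h$ add up to at most $4/3$ times the first one. So the series over the
retained indices still diverges.

As in \cite{BP19}, we use a block diagonal kernel. It has one block
\[
S_h=\frac{4^{-h}}{n_h}\cdot\frac12\Big(I_{n_h}+\frac{H_{n_h}}{\sqrt{n_h}}\Big)
\]
for each retained $h$. The second factor is an orthogonal projection, so
$\|S_h\|_{\infty,1}\le4^{-h}$ and the kernel is stable. The blocks of index at
most $h$ have total size at most $2n_h$. The remaining blocks have total norm
at most $4^{-h}/3$. Lemma \ref{Split} gives $N_K(2^{-h})\le4\nu_h$. On the
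other hand, the off-diagonal entries show that
$\|S_h\|_1\ge4^{-h}\sqrt{n_h}/4$. Therefore $\|K\|_1=\infty$.
\end{proof}

\section{A class of dominating positive semidefinite matrices}\label{Sec5}

We now show that the factor $\sqrt m$ in Lemma \ref{RankBound} can be reduced
by passing to a larger kernel of controlled rank. Throughout this section,
$k\ge1$ is an integer and $K_{ij}=t_i^\top t_j$, with $t_i\in\R^m$ and
$\|K\|_{\infty,1}=1$.

Take the $d_i$ of Theorem \ref{Groth} and set $\mu_i=d_i+|t_i|/\sqrt m$. By
Lemma \ref{RankBound},
\[
\tau:=\sum_i\mu_i\le\frac\pi2+\sqrt{\frac\pi2}<3 .
\]
If $\mu_i=0$, then $t_i=0$. We discard these indices and fill the
corresponding rows and columns of all matrices with zeros. Since
$K\preceq\diag(\mu_i)$, using (\ref{CS}) with $u_i=a^\top t_i/\mu_i$ on finite
sets gives $\sum_i(a^\top t_i)^2/\mu_i\le|a|^2$.

The vector $t_i/(\sqrt m\,\mu_i)$ has norm at most one. Append one entry to
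make it a unit vector $\theta_i\in\R^{m+1}$. Regarding $a\in\R^m$ as a vector
of $\R^{m+1}$ with last entry zero, we obtain
\begin{equation}\label{Theta}
a^\top t_i=\sqrt m\,\mu_i\,a^\top\theta_i,\qquad
\sum_i\mu_i(a^\top\theta_i)^2\le\frac{|a|^2}m .
\end{equation}

Consider two consecutive tensor powers,
\[
\psi_i=\sqrt{\mu_i}\,\theta_i^{\otimes(k-1)},\qquad
\phi_i=\sqrt{\mu_i}\,\theta_i^{\otimes k},
\]
where $\theta_i^{\otimes0}=1$. Both families are square summable and lie in
finite-dimensional spaces. They therefore have singular value decompositions
\[
\psi_i=\sum_\alpha\sqrt{p_\alpha}\,\xi_\alpha(i)\,x_\alpha,\qquad
\phi_i=\sum_\beta\sqrt{q_\beta}\,\eta_\beta(i)\,z_\beta ,
\]
with $p_\alpha,q_\beta>0$. Each of $\{\xi_\alpha\}$ and $\{\eta_\beta\}$ is an
orthonormal system in $\ell_2$. The sets $\{x_\alpha\}$ and $\{z_\beta\}$ are
orthonormal bases of the spans of the $\psi_i$ and of the $\phi_i$. There are
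at most $(m+1)^{2k}$ pairs $(\alpha,\beta)$, and
\begin{equation}\label{Sums}
\sum_\alpha p_\alpha\xi_\alpha(i)^2=\mu_i,\qquad
\sum_\alpha p_\alpha=\sum_\beta q_\beta=\tau .
\end{equation}
Define the sequences $f_{\alpha\beta}(i)=\xi_\alpha(i)\eta_\beta(i)$ and put
$\delta=(1+3m/k)^{-1/2}$. The kernel we need is
\begin{equation}\label{DefL}
L=\sum_{\alpha,\beta}c_{\alpha\beta}\,f_{\alpha\beta}f_{\alpha\beta}^\top,
\qquad
c_{\alpha\beta}=\frac{2p_\alpha q_\beta}{q_\beta+\delta^2p_\alpha}.
\end{equation}

\begin{lemma}\label{Above}
One has $L\preceq2\diag(\mu_i)$, and hence $\|L\|_{\infty,1}\le6$.
\end{lemma}

\begin{proof}
Use $c_{\alpha\beta}\le2p_\alpha$, then Bessel's inequality for
$\{\eta_\beta\}$, and then (\ref{Sums}):
\[
u^\top Lu\le2\sum_\alpha p_\alpha\sum_\beta
\Big(\sum_iu_i\xi_\alpha(i)\eta_\beta(i)\Big)^2
\le2\sum_\alpha p_\alpha\sum_iu_i^2\xi_\alpha(i)^2
=2\sum_i\mu_iu_i^2 .\qedhere
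\]
\end{proof}

\begin{lemma}\label{Below}
One has $K\preceq L$.
\end{lemma}

\begin{proof}
Fix a unit vector $a\in\R^m$ and put
$G_{\alpha\beta}=\langle a\otimes x_\alpha,z_\beta\rangle$. Since
$\langle a\otimes\psi_i,\phi_i\rangle=\mu_i\,a^\top\theta_i$, the first
relation in (\ref{Theta}) gives
\begin{equation}\label{Expand}
a^\top t_i=\sqrt m\,\sum_{\alpha,\beta}G_{\alpha\beta}
\sqrt{p_\alpha q_\beta}\,f_{\alpha\beta}(i).
\end{equation}
We bound two weighted norms of $G$. From
$\sum_\beta q_\beta z_\beta z_\beta^\top=\sum_i\phi_i\phi_i^\top$ we get
\begin{equation}\label{Gq}
\sum_{\alpha,\beta}q_\beta G_{\alpha\beta}^2
=\sum_i\mu_i(a^\top\theta_i)^2
\sum_\alpha\langle x_\alpha,\theta_i^{\otimes(k-1)}\rangle^2\le\frac1m .
\end{equation}
For the second norm, let $\Pi$ be the orthogonal projection onto the symmetric
tensors of order $k$. For a unit vector $\theta$, the tensor
$\Pi(a\otimes\theta^{\otimes(k-1)})$ is the average of the $k$ tensors having
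$a$ in one position and $\theta$ in all the others. Its squared norm is
\[
\frac{1+(k-1)(a^\top\theta)^2}{k}\le\frac1k+(a^\top\theta)^2 .
\]
The $z_\beta$ are orthonormal and symmetric. Using
$\sum_\alpha p_\alpha x_\alpha x_\alpha^\top=\sum_i\psi_i\psi_i^\top$ and
(\ref{Theta}), we obtain
\begin{equation}\label{Gp}
\sum_{\alpha,\beta}p_\alpha G_{\alpha\beta}^2
=\sum_{i,\beta}\langle a\otimes\psi_i,z_\beta\rangle^2
\le\sum_i|\Pi(a\otimes\psi_i)|^2
\le\frac\tau k+\frac1m\le\frac1{\delta^2m}.
\end{equation}
Now (\ref{Expand}), the Cauchy--Schwarz inequality, (\ref{Gq}) and (\ref{Gp})
yield
\begin{align*}
\Big(\sum_iu_i\,a^\top t_i\Big)^2
&\le m\Big(\sum_{\alpha,\beta}G_{\alpha\beta}^2
\frac{p_\alpha q_\beta}{c_{\alpha\beta}}\Big)
\Big(\sum_{\alpha,\beta}c_{\alpha\beta}(u^\top f_{\alpha\beta})^2\Big)\\
&=\frac m2\Big(\sum_{\alpha,\beta}G_{\alpha\beta}^2
(q_\beta+\delta^2p_\alpha)\Big)\,u^\top Lu\ \le\ u^\top Lu .
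\end{align*}
The maximum of the left-hand side over unit vectors $a$ is $u^\top Ku$.
\end{proof}

\begin{lemma}\label{AbsSum}
One has $\|L\|_1\le\tau/\delta$.
\end{lemma}

\begin{proof}
Let $\iota$ be the imaginary unit. We use the Fourier identity
\[
\frac1{\cosh v}=\int_\R e^{\iota\omega v}\varrho(\omega)\,d\omega,\qquad
\varrho(\omega)=\frac1{2\cosh(\pi\omega/2)},
\]
in which $\varrho$ is a probability density. With
$e^v=\delta^{-1}\sqrt{q_\beta/p_\alpha}$, it gives
\[
c_{\alpha\beta}=\frac{\sqrt{p_\alpha q_\beta}}{\delta\cosh v}
=\frac1\delta\int_\R\delta^{-\iota\omega}\,p_\alpha^{(1-\iota\omega)/2}\,
q_\beta^{(1+\iota\omega)/2}\varrho(\omega)\,d\omega .
\]
The integrand separates $\alpha$ from $\beta$. Define
\[
P(\omega)=\sum_\alpha p_\alpha^{(1-\iota\omega)/2}\xi_\alpha\xi_\alpha^\top,
\qquad
Q(\omega)=\sum_\beta q_\beta^{(1+\iota\omega)/2}\eta_\beta\eta_\beta^\top .
\]
Substitution in (\ref{DefL}) leads to
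\[
L_{ij}=\frac1\delta\int_\R\delta^{-\iota\omega}\,
P_{ij}(\omega)\,Q_{ij}(\omega)\,\varrho(\omega)\,d\omega .
\]
By orthonormality and (\ref{Sums}), both $P(\omega)$ and $Q(\omega)$ have
squared Frobenius norm $\tau$. Hence
$\sum_{i,j}|P_{ij}(\omega)Q_{ij}(\omega)|\le\tau$ for every $\omega$, and
integration proves the claim.
\end{proof}

Removing the normalization of $K$, the three lemmas give the following
result.

\begin{theorem}\label{Finite}
Let $K$ be a stable kernel of rank at most $m$. For every integer $k\ge1$
there is a kernel $L\succeq K$ with
\[
\rank L\le(m+1)^{2k},\qquad\|L\|_{\infty,1}\le6\|K\|_{\infty,1},\qquad
\|L\|_1\le3\sqrt{1+\frac{3m}k}\,\|K\|_{\infty,1}.
\]
\end{theorem}

\begin{remark}
Symmetric tensor powers are used to trade dimension for a factor $\sqrt{m/k}$
in Barvinok's approximation of norms \cite{Barvinok}, and in a related way in
Alon's rank bound \cite{Alon}. The form of (\ref{DefL}) was suggested by the
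square-root measurement and the rotated recovery maps of quantum information
theory \cite{HW,JRSWW}. Comparing matrix means through the Fourier transform
of $1/\cosh$ is a known device \cite{BhP}.
\end{remark}

\section{A class of sign matrices with nearly orthogonal rows}\label{Sec6}

The counterexample in \cite{BP19} is built from $VV^\top$, where the rows of
$V$ are all the sign vectors of length $m$. Our lower bound uses a selection
of such vectors that are nearly orthogonal. It is obtained from the usual
random construction of small-bias sets, see \cite{NN}.

\begin{lemma}\label{Signs}
Let $r\ge1$, $n=2^r$ and $1\le m\le n$. There is an $n\times m$ matrix $V$
with entries $\pm1$ such that
\[
V^\top V=nI_m,\qquad|(VV^\top)_{ij}|\le2\sqrt{mr}\quad\mbox{for } i\ne j .
\]
\end{lemma}

\begin{proof}
Select $m$ distinct columns of $H_n$ uniformly at random. The first property
always holds. For $i\ne j$, the entry $(VV^\top)_{ij}$ is the sum of $m$
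values drawn without replacement from $n$ signs with sum zero. Hoeffding's
inequality, which is valid without replacement \cite[Section 6]{Hoeffding},
bounds the probability that its modulus exceeds $v$ by $2e^{-v^2/(2m)}$. For
$v=2\sqrt{mr}$ this equals $2e^{-2r}$. There are fewer than $4^r/2$ pairs
$\{i,j\}$, and $4^re^{-2r}<1$.
\end{proof}

Fix such a $V$ and define
\[
M^{(m,r)}=\frac1{n^2}VV^\top .
\]
This matrix is $1/n$ times an orthogonal projection of rank $m$, so
$\|M^{(m,r)}\|_{\infty,1}\le1$. Its trace is only $m/n$. The next lemma shows
that any dominating matrix with small absolute sum has trace bounded away from
zero, and that this trace is spread over many directions. For a set $J$ of
indices, $L_J$ denotes the corresponding principal submatrix of $L$.

\begin{lemma}\label{Spread}
Let $a,b>0$ satisfy $b\le\frac a{16}\sqrt{m/r}$. Let $L$ be a stable kernel
and $J$ a set of $n=2^r$ indices with
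\[
L_J\succeq aM^{(m,r)},\qquad\|L_J\|_1\le b .
\]
Then every splitting $L=L'+L''$ with $\rank L'\le an/(32b)$ satisfies
$\tr L''_J\ge a/16$. In particular,
\begin{equation}\label{LowerN}
N_L\Big(\frac{\sqrt a}4\Big)>\frac{an}{32b}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the set of $i\in J$ with $\sum_{j\in J}|L_{ij}|\le2b/n$. It has at
least $n/2$ elements. All the eigenvalues of $L_I$ are at most $2b/n$, since
this number bounds its absolute row sums.

Put $W=(VV^\top)_I/m$. This matrix is positive semidefinite, has unit diagonal
and has rank at most $m$. Hence $\tr W^2\ge(\tr W)^2/m\ge n^2/(4m)$. Since
$L_I\succeq(am/n^2)W$,
\[
\tr(L_IW)\ge\frac{am}{n^2}\tr W^2\ge\frac a4 .
\]
The off-diagonal entries of $W$ have modulus at most $2\sqrt{r/m}$, so we also
have
\[
\tr(L_IW)\le\tr L_I+2b\sqrt{r/m}\le\tr L_I+\frac a8 .
\]
Therefore $\tr L_I\ge a/8$. As $L'_I\preceq L_I$, we get
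$\tr L'_I\le(2b/n)\rank L'\le a/16$. It follows that
$\tr L''_J\ge\tr L''_I\ge a/16$. By (\ref{Trace}) this forces
$\|L''\|_{\infty,1}\ge a/16$, and Lemma \ref{Split} gives (\ref{LowerN}).
\end{proof}

\begin{remark}
Take $a=1$ and $L''=0$. Any $L\succeq M^{(m,r)}$ with
$\|L\|_1\le\frac1{16}\sqrt{m/r}$ then has rank greater than
$2^{r-1}/\sqrt m$. So, for $\log_2m\le k\le m$, the bound on $\log\rank L$ in
Theorem \ref{Finite} is optimal up to a factor of order $\log m$.
\end{remark}

\section{Kernel absolute summability can be exponentially more expensive than
RKHS stability}\label{Sec7}

We first build a summable envelope for an arbitrary stable kernel.

\begin{theorem}\label{Envelope}
Let $K$ be stable and let $s>3$. Put $m_h=\max\{1,N_K(2^{-h})\}$ and
$k_h=\lceil h^{s-1}16^{-h}m_h\rceil$. There are a summable envelope
$L\succeq K$ and a constant $C$ such that
\[
N_L(C2^{-h})\le\sum_{l=1}^h(m_l+1)^{2k_l}\qquad\mbox{for all } h\ge1 .
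\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{Finite}, with $k=k_h$, to each kernel $K^{(h)}$ of Lemma
\ref{Layers}. The resulting $L^{(h)}\succeq K^{(h)}$ satisfies
\[
\|L^{(h)}\|_1\le3A\,4^{-h}\sqrt{1+3\cdot16^h\,h^{1-s}}
\le3A\big(4^{-h}+\sqrt3\,h^{(1-s)/2}\big).
\]
These bounds are summable because $s>3$. So $L=\sum_hL^{(h)}$ is absolutely
summable and $L\succeq K$. The sum of the first $h$ terms has rank at most
$\sum_{l\le h}(m_l+1)^{2k_l}$, while
\[
\Big\|\sum_{l>h}L^{(l)}\Big\|_{\infty,1}\le6A\sum_{l>h}4^{-l}=2A\,4^{-h}.
\]
Lemma \ref{Split} gives the claim with $C=2\sqrt A$.
\end{proof}

The first counterexample shows that no other construction does much better.

\begin{counterexample}\label{First}
In each of the following two cases there is a stable kernel $K$ with
$N_K(\eps)=O(\eps^{-p})$, all of whose summable envelopes $L$ satisfy the
stated bound for some $c=c(L)>0$.
\begin{enumerate}
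\item[(a)] For $p>4$: $N_L(\eps)\ge\exp(c\,\eps^{4-p})$ for all small $\eps$.
\item[(b)] For $p\ge4$:
$N_L(\eps)\ge\exp\big(c\,\eps^{4-p}\log^2(1/\eps)\big)$ along a sequence
$\eps\to0$.
\end{enumerate}
\end{counterexample}

\begin{proof}
Let $\gamma=0$ in case (a) and $\gamma=1$ in case (b). Define
\[
a_h=4^{-h},\qquad m_h=\lceil2^{ph}\rceil,\qquad
r_h=\lfloor h^{2\gamma}2^{(p-4)h}\rfloor,\qquad b_h=\frac1{32h^\gamma}.
\]
In both cases $r_h/h\to\infty$. Hence $m_h\le2^{r_h}$ for all $h\ge h_0$, with
a suitable $h_0$. Let $K$ be block diagonal, with blocks $a_hM^{(m_h,r_h)}$ on
consecutive index sets $J_h$, $h\ge h_0$. It is stable because
$\sum_ha_h<\infty$. Splitting after block $h$ gives
$N_K(2^{-h})\le\sum_{l\le h}m_l=O(2^{ph})$, so that $N_K(\eps)=O(\eps^{-p})$.

Let $L$ be any summable envelope. Rescaling $L$ changes $\eps$ only by a
constant factor, so we may assume $L\succeq K$. The sets $J_h$ are disjoint,
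and therefore $\sum_h\|L_{J_h}\|_1<\infty$. Consequently
$\|L_{J_h}\|_1\le b_h$ for all large $h$ in case (a), and for infinitely many
$h$ in case (b). Since $a_h\sqrt{m_h/r_h}\ge h^{-\gamma}$, Lemma \ref{Spread}
applies to these $h$ and gives
\[
N_L(2^{-h-2})>2^{\,r_h-2h}.
\]
For large $h$ the exponent is at least $r_h/2$. This proves (b). It also
proves (a), because $N_L$ is monotone.
\end{proof}

We can now state the main result.

\begin{theorem}\label{Main}
Consider the stable kernels with $N_K(\eps)=O(\eps^{-p})$ as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $0<p<4$, all of them are absolutely summable.
\item[(ii)] If $p\ge4$ and $s>3$, each of them has a summable envelope $L$
such that, for some $C$ and all small $\eps$,
\[
N_L(\eps)\le\exp\big(C\,\eps^{4-p}\log^s(1/\eps)\big).
\]
\item[(iii)] For every $p\ge4$, statement (ii) is false with $s<2$. For $p>4$,
there is one such kernel all of whose summable envelopes satisfy
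\[
N_L(\eps)\ge\exp\big(c\,\eps^{4-p}\big)
\]
for some $c=c(L)>0$ and all small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{Threshold} with $\nu_h=\lceil2^{ph}\rceil$. For (ii),
use Theorem \ref{Envelope}. Here $\log(m_h+1)=O(h)$ and
$k_h=O(h^{s-1}2^{(p-4)h})$, so the logarithm of the bound on $N_L(C2^{-h})$ is
$O(h^s2^{(p-4)h})$. Monotonicity extends the bound to all small $\eps$. Part
(iii) is Counterexample \ref{First}.
\end{proof}

\begin{remark}
Choosing among countably many kernels $L_1,L_2,\dots$ does not avoid the lower
bound. RKHS balls are closed under pointwise limits, so the sets
$\cH_K\cap l\,\cB_{L_j}$, $l\in\mathbb N$, are closed in $\cH_K$. They have
empty interior unless $\cH_K\subset\cH_{L_j}$. Suppose that $K$ is as in
Counterexample \ref{First}, and that all the $L_j$ are absolutely summable
with polynomial sample complexity. By Baire's theorem, a generic system in
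$\cH_K$ then belongs to none of the $\cH_{L_j}$.
\end{remark}

\section{The second counterexample: white inputs and noisy outputs}
\label{Sec8}

So far, the inputs were designed and the outputs were exact. We now consider
a single record
\[
y_t=\sum_{i\ge1}g_iw_{t-i}+e_t,\qquad t=1,\dots,N .
\]
The input values $w_t$, $t\in\mathbb Z$, are independent uniform signs known
to the estimator. The $e_t$ are independent standard Gaussians, independent of
the input. The minimax risk is
\[
R_N(K)=\inf_{\hat g}\ \sup_{g\in\cB_K}\E\|\hat g-g\|_2^2 .
\]
It equals the minimax error in predicting the noiseless response to a new
white input.

By (\ref{Trace}), a stable kernel is a trace class operator on $\ell_2$. Let
$\lambda_1\ge\lambda_2\ge\dots$ be its positive eigenvalues, padded with zeros
if they are finitely many, and let $\rho_j$ be the associated orthonormal
eigenvectors. Then $\cB_K$ consists of the sums $\sum_jv_j\rho_j$ over
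$\lambda_j>0$ with $\sum_jv_j^2/\lambda_j\le1$, see \cite{BP20}. In
particular, these $\rho_j$ belong to $\ell_1$. The next lemma adapts the usual
risk bounds for ellipsoids \cite{Tsybakov} to our model.

\begin{lemma}\label{Risk}
For a stable kernel $K$ and all integers $d,N\ge1$,
\[
\frac1{16}\min\Big\{\lambda_d,\frac dN\Big\}\le R_N(K)
\le\big(1+2\|K\|_{\infty,1}\big)\frac dN+\lambda_{d+1}.
\]
\end{lemma}

\begin{proof}
Write $y=T_gw+e$, where $T_g$ is the convolution matrix with $N$ rows. Its
operator norm is at most $\|g\|_1$, and its Frobenius norm is
$\sqrt N\|g\|_2$.

For the upper bound, let $\hat g=\sum_j\hat v_j\rho_j$, where $j$ runs over
the indices $j\le d$ with $\lambda_j>0$, and
\[
\hat v_j=\frac1N\,y^\top T_{\rho_j}w
=\frac1N\,w^\top T_g^\top T_{\rho_j}w+\frac1N\,e^\top T_{\rho_j}w .
\]
The mean of $\hat v_j$ is $\rho_j^\top g$, and the two terms are uncorrelated.
The second has variance $1/N$. The variance of a quadratic form in independent
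signs is at most twice the squared Frobenius norm of its matrix. So the first
term has variance at most $2\|g\|_1^2/N\le2\|K\|_{\infty,1}/N$. The omitted
coefficients contribute at most $\lambda_{d+1}$.

For the lower bound, assume $\lambda_d>0$ and put
$\kappa^2=\min\{\lambda_d/d,\,1/(4N)\}$. The systems
$g_\sigma=\kappa\sum_{j\le d}\sigma_j\rho_j$, $\sigma\in\{\pm1\}^d$, lie in
$\cB_K$. If two sign vectors differ in one entry, the corresponding laws of
$(w,y)$ have Kullback--Leibler divergence $2\kappa^2N\le1/2$. By Pinsker's
inequality, their total variation distance is at most $1/2$. Assouad's lemma
\cite[Theorem 2.12]{Tsybakov} then says that every estimator of $\sigma$ makes
at least $d/4$ sign errors in expectation, for some $\sigma$. Apply this to
the signs of $\rho_j^\top\hat g$. Each error contributes at least $\kappa^2$
to the loss, so $R_N(K)\ge d\kappa^2/4$.
\end{proof}

Take $d=1$ in the lower bound. In the upper bound, take
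$d=\lceil\sqrt N\rceil$ and use $\lambda_{d+1}\le\tr K/d$. Every nonzero
stable kernel thus satisfies
\begin{equation}\label{Extremes}
\frac cN\le R_N(K)\le\frac C{\sqrt N}
\end{equation}
with positive constants depending on $K$. Passing to a summable envelope can
move the risk from one end of (\ref{Extremes}) to the other.

\begin{counterexample}\label{Second}
There is a stable kernel $K$ such that every summable envelope $L$ satisfies,
for some $c=c(L)>0$ and all large $N$,
\[
R_N(L)\ge\frac c{\sqrt N\,\log^2N},\qquad\mbox{whereas}\qquad
R_N(K)=O\Big(\frac{\log^6N}N\Big).
\]
\end{counterexample}

\begin{proof}
Put $a_h=h^{-2}$, $m_h=h^5$ and $r_h=h$. For $h\ge23$ one has $m_h\le2^h$. Let
$K$ be block diagonal with blocks $a_hM^{(m_h,r_h)}$ on index sets $J_h$,
$h\ge23$. It is stable because $\sum_ha_h<\infty$. Block $h$ has $h^5$
positive eigenvalues, all equal to $h^{-2}2^{-h}$. Take
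$h=\lceil\log_2N\rceil$ and $d=\sum_{l=23}^hl^5\le h^6$. Then
$\lambda_{d+1}(K)\le1/N$, and Lemma \ref{Risk} gives the bound on $R_N(K)$.

Let $L$ be a summable envelope. Rescaling changes its eigenvalues by a
constant factor, so we may assume $L\succeq K$. For all large $h$ one has
$\|L_{J_h}\|_1\le1/32$. Since $a_h\sqrt{m_h/r_h}=1$, Lemma \ref{Spread}
applies with $b=1/32$. Let $L'$ collect the first
$d=\lfloor2^h/h^2\rfloor$ terms of the spectral decomposition of $L$. Then
\[
\lambda_d(L)\ge\lambda_{d+1}(L)\ge2^{-h}\tr L''_{J_h}\ge\frac1{16h^22^h}.
\]
Choose $h=\lceil\frac12\log_2N\rceil$. Both $\lambda_d(L)$ and $d/N$ are then
at least a constant times $N^{-1/2}\log^{-2}N$, and Lemma \ref{Risk} completes
the proof.
\end{proof}

\begin{remark}
The lower bounds in both counterexamples concern model classes. They apply to
every estimator whose guarantee is uniform over a ball of an absolutely
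summable RKHS containing $\cH_K$. They do not exclude that an estimator
computed with an absolutely summable kernel performs well on $\cH_K$ itself.
Such performance just cannot be deduced from a guarantee of that kind.
\end{remark}

\section{Conclusions}

The equivalence of stability and absolute summability, disproved in general in
\cite{BP19}, does hold for spaces of sample complexity $O(\eps^{-p})$ with
$p<4$. From $p=4$ onwards it fails, and enlarging the space to restore
summability can destroy polynomial sample complexity. For $p>4$ the worst-case
cost is $\exp(\eps^{4-p+o(1)})$. Stable kernels that are not absolutely
summable therefore express prior knowledge that no summable envelope preserves
at a comparable cost in data. What remains undetermined in Theorem \ref{Main}
is the best power of the logarithm, which lies between $2$ and $3$.

\end{document}
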